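# Kolmogorov Superpositions with Nearly Optimal Hölder Outer Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolmogorov's superposition theorem expresses a continuous function of $d$ variables through univariate functions and addition, but it guarantees only continuity of the outer functions, however smooth the target is. We show that smoothness can be passed to the outer functions if a larger, fixed number of terms is allowed. For every $\varepsilon\in(0,1)$ we construct finitely many Lipschitz inner functions with which every function of Hölder smoothness $s$ on $[0,1]^d$ is represented exactly, with outer functions of Hölder exponent $(1-\varepsilon)\min\{1,s/d\}$. The inner functions do not depend on the target or on $s$, and the outer functions depend linearly on the target. For $s<d$, no exponent above $s/d$ is possible. The proof adapts the removal of trifling regions by horizontal shifts, which Lu, Shen, Yang, and Zhang developed for ReLU networks.

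## 1 Introduction

Kolmogorov [7], completing his and Arnold's [1] work on Hilbert's thirteenth problem, proved that every $f\in C([0,1]^d)$ can be written as

$$f(\mathbf x)=\sum_{q=1}^{m}g_q\Big(\sum_{p=1}^d\phi_{q,p}(x_p)\Big),\tag{1.1}$$

with $m=2d+1$, fixed continuous *inner functions* $\phi_{q,p}$, and continuous *outer functions* $g_q$. The regularity of the inner functions is well understood. They can be Lipschitz [4], while no fixed finite family of continuously differentiable inner functions suffices [18].

Much less is known about the outer functions. Their possible wildness for smooth targets is a long-standing objection to using (1.1) as a neural network [5, 15], and error bounds based on such representations take their regularity as a hypothesis [10, 11, 14]. This paper addresses the resulting question: *with continuous inner functions, can the outer functions inherit smoothness from $f$, and how much?*

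### 1.1 Main result

Let $d\ge2$. We write $\mathcal H^s$ for the Hölder space of order $s$, and $X^\beta$ for the space of functions on $[0,1]^d$ with mixed Hölder smoothness $\beta$. Both are defined in Section 2.1.

**Theorem 1.1.** *For every $\varepsilon\in(0,1)$ there exist $m=m(d,\varepsilon)$ and $1$-Lipschitz functions $\phi_{q,p}:[0,1]\to[-1,1]$ with the following properties.*

*(i) For every $s>0$, each $f\in\mathcal H^s([0,1]^d)$ satisfies (1.1) on all of $[0,1]^d$ with*

$$\|g_q\|_{\mathcal H^\gamma(\mathbb R)}\le C(d,\varepsilon,s)\,\|f\|_{\mathcal H^s},\qquad \gamma=(1-\varepsilon)\min\{1,s/d\}.$$

*(ii) More generally, for every $\beta\in(0,1]$, each $f\in X^\beta$ satisfies (1.1) with*

$$\|g_q\|_{\mathcal H^{(1-\varepsilon)\beta}(\mathbb R)}\le C(d,\varepsilon,\beta)\,\|f\|_{X^\beta}.$$

*In both cases the maps $f\mapsto g_q$ are linear.*

In particular, a function on $[0,1]^d$ is Hölder continuous if and only if it is a finite superposition of Hölder continuous univariate functions and addition. Section 2.3 shows that the threshold $s/d$ is sharp.

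The representation can also be discretized at a polynomial rate.

**Corollary 1.2.** *In Theorem 1.1(i), replace each inner function by its piecewise linear interpolant on $N$ equal subintervals of $[0,1]$, and each outer function by its interpolant on $N$ equal subintervals of $[-d,d]$. The uniform error is at most $C(d,\varepsilon,s)\|f\|_{\mathcal H^s}N^{-\gamma}$.*

Indeed, each inner sum stays in $[-d,d]$ and moves by at most $d/N$. The $q$-th term therefore changes by at most $\|g_q\|_{\mathcal H^\gamma}\big((d/N)^\gamma+(2d/N)^\gamma\big)$.

### 1.2 Contributions and related work

The paper makes three contributions.

(i) **Transfer of smoothness.** To our knowledge, no earlier representation (1.1) with continuous inner functions guarantees any positive Hölder exponent for the outer functions, even for $C^\infty$ targets. For such targets we obtain exponents arbitrarily close to $1$.

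(ii) **The critical exponent.** For $s<d$, the entropy obstruction of Vitushkin and Kolmogorov [17, 8] excludes exponents above $s/d$. Theorem 1.1 attains every exponent below $s/d$.

(iii) **Linear removal of trifling regions.** We cancel the values produced in the transition regions of step functions exactly, using only sums. This allows infinitely many scales to share finitely many inner functions.

The closest result is due to Schmidt-Hieber [15], who transfers smoothness $s\le1$ to an outer function on the Cantor set by using a discontinuous inner function. Montanelli and Yang [14] and Lai and Shen [10] obtain rates for classes of targets defined through the behavior of their outer functions. Kůrková [9] gives approximate representations in which the number of terms grows with the accuracy. Table 1 compares the exact representations.

**Table 1.** Exact representations of $f\in\mathcal H^s([0,1]^d)$.

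| paper | inner functions | terms | guarantee for outer functions |
|---|---|---|---|
| [7] | continuous | $2d+1$ | continuous |
| [12, 16] | Hölder | $2d+1$ | continuous |
| [4, 6] | Lipschitz | $2d+1$ | continuous |
| [15] | discontinuous | $1$ | exponent $\frac{s\log2}{d\log3}$, for $s\le1$ |
| this paper | Lipschitz | $m(d,\varepsilon)$ | exponent $(1-\varepsilon)\min\{1,s/d\}$ |

### 1.3 Discussion

**Removing errors instead of averaging them.** Shifted families of cubes separated by gaps already appear in Kolmogorov's proof. There, each family contributes uncontrolled values in its gaps, and summing over the families reduces the error by only a constant factor. The next grid must be fine enough to resolve those values. The scales consequently shrink much faster than the errors, and no Hölder estimate results.

We start from the scheme of Lu, Shen, Yang, and Zhang [13]. They locate a point by step functions, turn its location into one scalar index, and read off local data by univariate point fitting. This works outside a *trifling region*, where the step functions rise. They then combine horizontally shifted copies by medians, which removes the trifling region with essentially no loss of accuracy.

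Formula (1.1) has no room for a median. We replace it by finite differences of a periodic outer function, arranged so that each shifted copy vanishes on its own trifling region. The other ingredients are classical: the hierarchical expansion underlying sparse grids [2], and Kahane's reparametrization by arc length [6].

**Scope.** Our $m$ is much larger than $2d+1$ and grows as $\varepsilon\to0$. Our inner functions are not claimed to be monotone. We do not decide the endpoint $\gamma=\min\{1,s/d\}$. Corollary 1.2 uses $O(N)$ parameters that depend linearly on $f$. For $s\le d$, its rate is therefore optimal up to $\varepsilon$ among continuous parameter selections [3].

**Organization.** Section 2 deduces Theorem 1.1 from Theorems 2.1 and 2.2 and proves its optimality. Sections 3 and 4 prove those two theorems. Section 5 proves the supporting propositions, and Section 6 concludes.

## 2 Representation of smooth functions

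### 2.1 Notation

- $\mathbb N=\{0,1,\dots\}$, $[d]=\{1,\dots,d\}$, and $|\mathbf k|=k_1+\dots+k_d$. The supremum norm is $\|\cdot\|_\infty$.

- Write $s=k+\theta$ with $k\in\mathbb N$ and $0<\theta\le1$. The norm of $\mathcal H^s$ is the maximum of the supremum norms of all derivatives of order at most $k$ and the $\theta$-Hölder constants of those of order $k$. Thus $\mathcal H^1$ consists of the bounded Lipschitz functions, and $C^s([0,1]^d)\subset\mathcal H^s$ for integer $s$.

- $\Delta_uh(y)=h(y+u)-h(y)$. These operators commute.

- For $J\subseteq[d]$ and $\mathbf x,\mathbf y\in[0,1]^d$, put
$$\square_Jf(\mathbf x,\mathbf y)=\sum_{A\subseteq J}(-1)^{|J\setminus A|}f(\mathbf y_A,\mathbf x_{[d]\setminus A}).$$
For $0<\beta\le1$, let $\|f\|_{X^\beta}$ be the least $C$ such that $|\square_Jf(\mathbf x,\mathbf y)|\le C\prod_{p\in J}|x_p-y_p|^\beta$ for all $\mathbf x,\mathbf y$ and all $J$, including $J=\emptyset$. This defines a Banach space $X^\beta$ of continuous functions, whose norm is nondecreasing in $\beta$. Since $|\square_Jf|\le2^d\|f\|_\infty$, we have
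$$\|f\|_{X^{\alpha^2}}\le\big(2^d\|f\|_\infty\big)^{1-\alpha}\|f\|_{X^\alpha}^{\alpha}\qquad(0<\alpha<1).\tag{2.1}$$

- $\mathcal M^\alpha$ is the vector space of differences of two nondecreasing $\alpha$-Hölder functions on $[0,1]$.

### 2.2 Proof of Theorem 1.1

The first theorem reduces the problem to mixed smoothness and to inner functions in $\mathcal M^\alpha$. The second contains the construction.

**Theorem 2.1.** *(i) If $0<s\le d$, then $\|f\|_{X^{s/d}}\le2^d\|f\|_{\mathcal H^s}$.*

*(ii) Given $\alpha\in(0,1)$ and finitely many functions $\psi_k\in\mathcal M^\alpha$, there is an increasing homeomorphism $\xi$ of $[0,1]$ such that every $\psi_k\circ\xi^{-1}$ is Lipschitz. Moreover, $f\mapsto f(\xi(x_1),\dots,\xi(x_d))$ is bounded from $X^\beta$ to $X^{\alpha\beta}$ for every $\beta\in(0,1]$.*

**Theorem 2.2.** *For every $\alpha\in(0,1)$ there exist $m=m(d,\alpha)$ and $\psi_{q,p}\in\mathcal M^\alpha$ such that the following holds for all $\beta\in(0,\alpha^2]$. Each $f\in X^\beta$ can be written as*

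$$f(\mathbf x)=\sum_{q=1}^mg_q\Big(\sum_{p=1}^d\psi_{q,p}(x_p)\Big),\qquad\|g_q\|_{\mathcal H^{\alpha\beta}(\mathbb R)}\le C(d,\alpha,\beta)\|f\|_{X^\beta},$$

*with $g_q$ linear in $f$.*

*Proof of Theorem 1.1.* Let $\alpha=(1-\varepsilon)^{1/3}$. Take $\psi_{q,p}$ from Theorem 2.2, and then take $\xi$ from Theorem 2.1(ii).

If $f\in X^\beta$, then $f(\xi(x_1),\dots,\xi(x_d))$ belongs to $X^{\alpha\beta}\subset X^{\alpha^2\beta}$. Theorem 2.2 represents this function with outer functions of exponent $\alpha^3\beta=(1-\varepsilon)\beta$. Substituting $\xi^{-1}(x_p)$ for $x_p$ represents $f$ with the inner functions $\psi_{q,p}\circ\xi^{-1}$.

Let $Z\ge1$ be a common Lipschitz constant of these functions, and set

$$\phi_{q,p}=\big(\psi_{q,p}\circ\xi^{-1}-\psi_{q,p}(0)\big)/Z.$$

Absorbing this affine change into $g_q$ proves (ii). Part (i) follows from Theorem 2.1(i), together with the embedding $\mathcal H^s\subset\mathcal H^d$ when $s>d$. ∎

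### 2.3 Optimality of Theorem 1.1

The next statement is the classical obstruction of Vitushkin and Kolmogorov [17, 8]. We include its proof in the form needed here. It applies even when $m$ and the inner functions may depend on $f$.

**Theorem 2.3.** *Let $s>0$ and $s/d<\gamma\le1$. Some $f\in\mathcal H^s([0,1]^d)$ has no representation (1.1) with finite $m$, Lipschitz inner functions, and $\gamma$-Hölder outer functions.*

*Proof.* We use the following theorem of [8]: for a ball in $\mathcal H^s$ on a $k$-dimensional cube, the logarithm of its covering number at uniform accuracy $\tau$ has order $\tau^{-k/s}$ as $\tau\to0$.

Let $\mathcal F_m$ consist of all sums (1.1) with $\|\phi_{q,p}\|_{\mathcal H^1}\le m$ and $\|g_q\|_{\mathcal H^\gamma([-dm,dm])}\le m$. By the Arzelà–Ascoli theorem, $\mathcal F_m$ is compact in $C([0,1]^d)$. Cover the inner functions at accuracy $\tau^{1/\gamma}$ and the outer functions at accuracy $\tau$. This covers $\mathcal F_m$ at accuracy $O(\tau)$ with $\exp(O(\tau^{-1/\gamma}))$ elements.

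If the theorem were false, the closed sets $\mathcal F_m\cap\mathcal H^s$ would cover the Banach space $\mathcal H^s$. By Baire's theorem, one of them would contain a ball. Comparing covering numbers gives $d/s\le1/\gamma$, a contradiction. ∎

## 3 Proof of Theorem 2.1

(i) Write $s=k+\theta$ as in Section 2.1. Fix $J$, let $j=|J|$, and order the numbers $|x_p-y_p|$, $p\in J$, as $t_1\le\dots\le t_j\le1$. We may assume that they are positive.

If $j\le k$, integrating the mixed derivative gives $|\square_Jf|\le\|f\|_{\mathcal H^s}t_1\cdots t_j$. This suffices because $s\le d$.

If $j>k$, integrate in the first $k$ directions, apply the Hölder condition in the next, and use the triangle inequality in the others. This gives

$$|\square_Jf|\le2^d\|f\|_{\mathcal H^s}\,t_1\cdots t_k\,t_{k+1}^\theta.$$

The exponents $(1,\dots,1,\theta,0,\dots,0)$ and the numbers $\log(1/t_r)$ are both nonincreasing. Chebyshev's sum inequality therefore yields

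$$t_1\cdots t_k\,t_{k+1}^\theta\le(t_1\cdots t_j)^{s/j}\le(t_1\cdots t_j)^{s/d}.$$

(ii) Write $\psi_k=\psi_k^+-\psi_k^-$ with $\psi_k^\pm$ nondecreasing and $\alpha$-Hölder. Following [6], define

$$\xi(t)=\frac1Z\Big(t+\sum_{k}\sum_{\pm}\big(\psi_k^\pm(t)-\psi_k^\pm(0)\big)\Big),$$

where $Z$ is chosen so that $\xi(1)=1$. Then $\xi$ is an increasing homeomorphism, and $|\psi_k(t)-\psi_k(t')|\le Z|\xi(t)-\xi(t')|$. Hence $\psi_k\circ\xi^{-1}$ is $Z$-Lipschitz.

Also $|\xi(t)-\xi(t')|\le L|t-t'|^\alpha$ for some $L\ge1$. Inserting this into the definition of $X^\beta$ shows that composition with $\xi$ has norm at most $L^d$ from $X^\beta$ to $X^{\alpha\beta}$. ∎

## 4 Proof of Theorem 2.2

### 4.1 Proof sketch of Theorem 2.2

The construction has three ingredients.

(i) We decompose $f$ into multilinear splines on grids of finitely many shapes.

(ii) We represent each spline exactly, using inner functions adapted to its grid.

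(iii) We build fixed inner functions that are extremely close to adapted ones along a sparse sequence of grids.

Using the fixed inner functions in place of the adapted ones causes an error that is small in $X^\beta$ itself. A Neumann series then removes it.

Fix $\alpha\in(0,1)$ and set

$$R=\Big\lceil\frac{2d+2}{1-\alpha}\Big\rceil,\qquad\mathcal A=\{2,\dots,2R+1\}^d,\qquad b_n=2^{2^n}.$$

To a *level* $n\ge1$ and a *shape* $\mathbf a\in\mathcal A$ we attach the numbers

$$K_p=b_n^{a_p},\qquad\ell=\frac1{b_n},\qquad T=\prod_{p=1}^d(K_p+1),$$

$$\delta=\frac\ell T,\qquad\eta=\frac\delta{8d},\qquad\sigma_p=\delta\prod_{r<p}(K_r+1).$$

Their dependence on $(n,\mathbf a)$ is suppressed. They satisfy

$$1\le\delta^{-1}\le2^db_n^{|\mathbf a|+1},\qquad(K_p+1)\max\{\sigma_p,\eta\}\le\ell.\tag{4.1}$$

Let $V_{n,\mathbf a}$ be the space of splines

$$F(\mathbf x)=\sum_{\mathbf j}c_{\mathbf j}\prod_{p=1}^d\max\{0,1-|K_px_p-j_p|\},\qquad0\le j_p\le K_p.\tag{4.2}$$

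The coefficients are nodal values, so $|c_{\mathbf j}|\le\|F\|_\infty$.

**Proposition 4.1.** *There are linear maps $f\mapsto f_{n,\mathbf a}\in V_{n,\mathbf a}$ such that, for every $\beta\in(0,1]$ and $f\in X^\beta$, the series $\sum_{n,\mathbf a}f_{n,\mathbf a}$ converges absolutely to $f$ in the supremum norm, and*

$$\|f_{n,\mathbf a}\|_\infty\le2^{nd}\,b_n^{-\beta(|\mathbf a|-2d)}\|f\|_{X^\beta}.$$

*Moreover, $f_{n,\mathbf a}=0$ if $n\ge2$ and $|\mathbf a|<R$.*

For the second ingredient, we divide the nodes in each coordinate into six shifted classes. For $i=(i',i'')\in\mathcal I:=\{0,1,2\}\times\{0,1\}$, let

$$\mathcal J_{p,i}=\Big\{j\in\{0,\dots,K_p\}:\ j\equiv i'\ (\mathrm{mod}\ 3),\ \ \big\lfloor\tfrac{j}{\ell K_p}\big\rfloor\equiv i''\ (\mathrm{mod}\ 2)\Big\}.$$

The intervals $S_{p,j}=\big[\frac{j-1}{K_p},\frac{j+1}{K_p}\big]$ with $j\in\mathcal J_{p,i}$ are disjoint. The *trifling region* of the class is

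$$\Omega_{p,i}=[0,1]\setminus\bigcup_{j\in\mathcal J_{p,i}}S_{p,j}.$$

Its short gaps let a step function pass from one node to the next. Its long gaps, of length about $\ell$, leave room for the motion inherited from coarser levels.

A *system* $\Gamma$ is a family of continuous functions $w_{p,i},u_{p,i},v_{p,i}$ on $[0,1]$, indexed by $p\in[d]$ and $i\in\mathcal I$. We call these functions its *components*.

**Definition 4.2.** A system is *$(n,\mathbf a)$-adapted* if the following conditions hold for all $p$ and $i$.

(a) If $j\in\mathcal J_{p,i}$, $t\in S_{p,j}\cap[0,1]$, and $z=K_pt-j$, then, modulo $\ell$,

$$w_{p,i}(t)\equiv j\sigma_p,\qquad u_{p,i}(t)\equiv\eta\min\{1,1+z\},\qquad v_{p,i}(t)\equiv\eta\min\{1,1-z\}.$$

(b) If $t\in\Omega_{p,i}$, then $u_{p,i}(t)\in\ell\mathbb Z$ or $v_{p,i}(t)\in\ell\mathbb Z$.

For a system $\Gamma$ and a function $h:\mathbb R\to\mathbb R$, define

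$$\mathcal S_\Gamma h(\mathbf x)=\sum_{\mathbf i\in\mathcal I^d}\Big[\prod_{p=1}^d\Delta_{u_{p,i_p}(x_p)}\Delta_{v_{p,i_p}(x_p)}\,h\Big]\Big(\sum_{p=1}^dw_{p,i_p}(x_p)\Big).\tag{4.3}$$

Expanding the differences gives a sum of the form (1.1) with $24^d$ terms:

$$\mathcal S_\Gamma h(\mathbf x)=\sum_{\mathbf i\in\mathcal I^d}\ \sum_{\mathbf e,\mathbf e'\in\{0,1\}^d}(-1)^{|\mathbf e|+|\mathbf e'|}\,h\Big(\sum_{p=1}^d\big(w_{p,i_p}+e_pu_{p,i_p}+e'_pv_{p,i_p}\big)(x_p)\Big).\tag{4.4}$$

**Proposition 4.3.** *There is a linear map $F\mapsto h_F$ from $V_{n,\mathbf a}$ to $C^\infty(\mathbb R)$ such that $\mathcal S_\Gamma h_F=F$ on $[0,1]^d$ for every $(n,\mathbf a)$-adapted system $\Gamma$, and*

$$\|h_F^{(k)}\|_\infty\le C(d)\,\delta^{-k}\|F\|_\infty\qquad(0\le k\le d).$$

**Proposition 4.4.** *Let $M\ge4$ be an integer, $\mu\in\{1,\dots,M\}$, and $\mathbf a\in\mathcal A$. There is a system $\Gamma_{\mu,\mathbf a}$ with the following properties.*

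*(i) Its components belong to $\mathcal M^\alpha$, and their $\alpha$-Hölder constants are bounded in terms of $\alpha$ alone.*

*(ii) For each $n\ge1$ with $n\equiv\mu\pmod M$, there is an $(n,\mathbf a)$-adapted system $\widehat\Gamma_{n,\mathbf a}$ with $2\cdot24^n$-Lipschitz components. Each of them is within uniform distance $204\cdot24^n/b_{n+M}$ of the corresponding component of $\Gamma_{\mu,\mathbf a}$.*

### 4.2 Constructive proof

*Proof of Theorem 2.2.* Below, $C$ denotes constants that depend only on $d$ and $\alpha$. In particular, they do not depend on $M$, $n$, or $\beta$.

**Step 1: Set up.** Let $M\ge4$, to be chosen in Step 3, and take the systems of Proposition 4.4. Fix $\beta\in(0,\alpha^2]$ and $f\in X^\beta$. Let $h_{n,\mathbf a}$ be the function that Proposition 4.3 assigns to $f_{n,\mathbf a}$. Define

$$G_{\mu,\mathbf a}f=\sum_{n\ge1,\ n\equiv\mu\ (\mathrm{mod}\ M)}h_{n,\mathbf a}.$$

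**Step 2: Bound the outer functions.** The $\gamma$-Hölder constant of a function $h$ is at most $(2\|h\|_\infty)^{1-\gamma}\|h'\|_\infty^\gamma$. Propositions 4.1 and 4.3 and (4.1) therefore give

$$\|h_{n,\mathbf a}\|_{\mathcal H^{\alpha\beta}}\le C\delta^{-\alpha\beta}\|f_{n,\mathbf a}\|_\infty\le C\,2^{nd}\,b_n^{\beta(\alpha+2d-(1-\alpha)|\mathbf a|)}\|f\|_{X^\beta}.$$

If $n\ge2$ and $h_{n,\mathbf a}\ne0$, then $(1-\alpha)|\mathbf a|\ge2d+2$, so the exponent of $b_n$ is at most $-\beta$. Since $\sum_n2^{nd}b_n^{-\beta}<\infty$, the series in Step 1 converges absolutely in $\mathcal H^{\alpha\beta}(\mathbb R)$, and

$$\|G_{\mu,\mathbf a}f\|_{\mathcal H^{\alpha\beta}}\le C(d,\alpha,\beta)\|f\|_{X^\beta}.\tag{4.5}$$

**Step 3: Bound the error in $X^\beta$.** For $n\equiv\mu\pmod M$, put

$$E_{n,\mathbf a}=\mathcal S_{\Gamma_{\mu,\mathbf a}}h_{n,\mathbf a}-\mathcal S_{\widehat\Gamma_{n,\mathbf a}}h_{n,\mathbf a}.$$

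The subtracted term equals $f_{n,\mathbf a}$ by Proposition 4.3. Summing the uniformly convergent series, we obtain

$$\sum_{\mu=1}^M\sum_{\mathbf a\in\mathcal A}\mathcal S_{\Gamma_{\mu,\mathbf a}}(G_{\mu,\mathbf a}f)=f+Df,\qquad Df:=\sum_{n,\mathbf a}E_{n,\mathbf a}.\tag{4.6}$$

The operator $D$ is linear.

Because $|\mathbf a|\ge2d$, all derivatives of $h=h_{n,\mathbf a}$ of order at most $d$ are bounded by

$$H:=C\,2^{nd}\delta^{-d}\|f\|_{X^\beta}.$$

Comparing the two expansions (4.4) term by term and using Proposition 4.4(ii), we get

$$\|E_{n,\mathbf a}\|_\infty\le CH\,24^n/b_{n+M}.\tag{4.7}$$

Next, for any additive function $\Psi(\mathbf x)=\sum_p\psi_p(x_p)$,

$$|\square_J(h\circ\Psi)(\mathbf x,\mathbf y)|=\Big|\Big[\prod_{p\in J}\Delta_{\psi_p(y_p)-\psi_p(x_p)}h\Big](\Psi(\mathbf x))\Big|\le\|h^{(|J|)}\|_\infty\prod_{p\in J}|\psi_p(y_p)-\psi_p(x_p)|.$$

The components of both systems have $\alpha$-Hölder constants at most $C24^n$. Applying the last inequality to each term of (4.4) gives

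$$\|E_{n,\mathbf a}\|_{X^\alpha}\le CH\,24^{nd}.\tag{4.8}$$

Now combine (4.7) and (4.8) through (2.1). Since $\beta\le\alpha^2$,

$$\|E_{n,\mathbf a}\|_{X^\beta}\le C\,48^{nd}\,\delta^{-d}\,b_{n+M}^{-(1-\alpha)}\|f\|_{X^\beta}.$$

We have $48^n\le b_n^3$ and $b_{n+M}=b_n^{2^M}$. With $\kappa=4d+d^2(2R+1)$, inequality (4.1) thus yields

$$\sum_{n,\mathbf a}\|E_{n,\mathbf a}\|_{X^\beta}\le C\sum_{n\ge1}b_n^{\kappa-(1-\alpha)2^M}\|f\|_{X^\beta}.$$

As $b_n\ge4^n$, the last sum tends to zero when $M\to\infty$. We fix $M=M(d,\alpha)$ so large that

$$\|Df\|_{X^\beta}\le\tfrac12\|f\|_{X^\beta}\qquad\text{for all }\beta\in(0,\alpha^2]\text{ and }f\in X^\beta.$$

**Step 4: Correct the error and count the terms.** The function $f^*=\sum_{k\ge0}(-D)^kf$ depends linearly on $f$. It satisfies $f^*+Df^*=f$ and $\|f^*\|_{X^\beta}\le2\|f\|_{X^\beta}$. Applying (4.6) to $f^*$ gives

$$f=\sum_{\mu=1}^M\sum_{\mathbf a\in\mathcal A}\mathcal S_{\Gamma_{\mu,\mathbf a}}(G_{\mu,\mathbf a}f^*).$$

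By (4.4), this is a sum of the required form with $m=M(48R)^d$ terms. Its inner functions lie in $\mathcal M^\alpha$ and depend only on $d$ and $\alpha$. Its outer functions are $\pm G_{\mu,\mathbf a}f^*$, and (4.5) gives the required bound. ∎

## 5 Proofs of the propositions in Section 4.1

### 5.1 Proof of Proposition 4.1 for spline decomposition

Let $P_k$ denote univariate piecewise linear interpolation with mesh $2^{-k}$. Put $Q_0=P_0$ and $Q_k=P_k-P_{k-1}$ for $k\ge1$. For $k\ge1$, the value of $Q_k\varphi$ at a node $t$ of mesh $2^{-k}$ is either zero or

$$\tfrac12\big(\varphi(t)-\varphi(t-2^{-k})\big)+\tfrac12\big(\varphi(t)-\varphi(t+2^{-k})\big).$$

For $\mathbf k\in\mathbb N^d$, let $Q_{\mathbf k}$ apply $Q_{k_p}$ in each variable $x_p$. Every nonzero nodal value of $Q_{\mathbf k}f$ is then an average of signed mixed differences, with $J=\{p:k_p\ge1\}$ and steps $2^{-k_p}$. A multilinear spline attains its supremum norm at a node, so

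$$\|Q_{\mathbf k}f\|_\infty\le2^{-\beta|\mathbf k|}\|f\|_{X^\beta}.$$

Hence $\sum_{\mathbf k}Q_{\mathbf k}f$ converges absolutely. Its sum is $f$, because its partial sum over $\{0,\dots,L\}^d$ is the multilinear interpolant of $f$ with mesh $2^{-L}$.

Assign to $\mathbf k$ the least $n\ge1$ with $|\mathbf k|<2^{n+1}R$, and the shape $\mathbf a\in\mathcal A$ given by $a_p=\lfloor k_p/2^n\rfloor+2$. Let $f_{n,\mathbf a}$ be the sum of $Q_{\mathbf k}f$ over all $\mathbf k$ assigned to $(n,\mathbf a)$.

Since $2^{k_p}$ divides $K_p=2^{2^na_p}$, this sum belongs to $V_{n,\mathbf a}$. It has at most $2^{nd}$ terms, each with $|\mathbf k|\ge2^n(|\mathbf a|-2d)$, which gives the stated bound. Finally, if $n\ge2$, minimality of $n$ gives $|\mathbf k|\ge2^nR$, and hence $|\mathbf a|\ge R$. ∎

### 5.2 Proof of Proposition 4.3 for point fitting

The map $\nu(\mathbf j)=\delta^{-1}\sum_pj_p\sigma_p$ is the mixed-radix bijection from $\prod_p\{0,\dots,K_p\}$ onto $\{0,\dots,T-1\}$. For $F$ as in (4.2), set $\tilde c_{\nu(\mathbf j)}=c_{\mathbf j}$, and extend $\tilde c$ to a $T$-periodic sequence on $\mathbb Z$.

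Fix a smooth function $\chi$, supported in $(-\frac12,\frac12)$, that equals $(8dy)^{2d}/(2d)!$ for $|y|\le\frac14$. Define

$$h_F(y)=\sum_{\nu\in\mathbb Z}\tilde c_\nu\,\chi(y/\delta-\nu).$$

The summands have disjoint supports, which gives the derivative bounds. The function $h_F$ has period $T\delta=\ell$, and

$$h_F\big(\nu(\mathbf j)\delta+y\big)=c_{\mathbf j}\frac{(y/\eta)^{2d}}{(2d)!}\qquad(0\le y\le\delta/4).\tag{5.1}$$

Fix $\mathbf x$, and consider the summand of (4.3) indexed by $\mathbf i$.

**Case 1: $x_p\in\Omega_{p,i_p}$ for some $p$.** By condition (b), one of the difference steps lies in $\ell\mathbb Z$. That difference annihilates $h_F$. Since the differences commute, the summand is zero.

**Case 2: for every $p$, there is $j_p\in\mathcal J_{p,i_p}$ with $x_p\in S_{p,j_p}$.** These indices are unique. Put $z_p=K_px_p-j_p\in[-1,1]$. By periodicity, we may replace all components by the residues listed in condition (a). The base point becomes $\nu(\mathbf j)\delta$, and the $2d$ steps lie in $[0,\eta]$. Their sum is at most $\delta/4$, so (5.1) applies at every evaluation point.

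The $2d$-fold difference of $y^{2d}/(2d)!$ equals the product of its steps. The summand is therefore

$$c_{\mathbf j}\prod_{p=1}^d\min\{1,1+z_p\}\min\{1,1-z_p\}=c_{\mathbf j}\prod_{p=1}^d(1-|z_p|).$$

In both cases, the summand equals the part of (4.2) with $\mathbf j\in\prod_p\mathcal J_{p,i_p}$. These sets partition the nodes, so summing over $\mathbf i$ gives $F(\mathbf x)$. ∎

### 5.3 Proof of Proposition 4.4 for superimposing step functions

We first show that a Lipschitz system can be adapted to a new grid by a small change, at the cost of a constant factor in its slopes.

**Lemma 5.1.** *Fix $n,\mathbf a,p,i$ and $\Lambda\ge1$. Let $w^\pm,u^\pm,v^\pm$ be six nondecreasing $\Lambda$-Lipschitz functions on $[0,1]$. Each of them, say $A$, can be replaced by a nondecreasing $24\Lambda$-Lipschitz function $\widetilde A$ with $\|\widetilde A-A\|_\infty\le51\Lambda\ell$, in such a way that*

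$$\widetilde w^+-\widetilde w^-,\qquad\widetilde u^+-\widetilde u^-,\qquad\widetilde v^+-\widetilde v^-$$

*satisfy conditions (a) and (b) of Definition 4.2.*

*Proof.* We drop the indices $p,i$ and construct the new functions on $\mathbb R$. Call $c(j)=\lfloor j/(\ell K)\rfloor$ the *block* of $j$. Each of the blocks $0,\dots,\ell^{-1}-1$ contains $\ell K\ge4$ consecutive indices. Every such block of parity $i''$ therefore meets $\mathcal J$. It follows that consecutive elements of $\mathcal J$ lie in the same block or in blocks whose numbers differ by two.

**Step 1: Define the functions on the intervals $S_j$.** For $j\in\mathcal J$, $t\in S_j$, and $z=Kt-j$, set

$$\widetilde A(t)=\ell\Big\lfloor\frac{A(c(j)\ell)}\ell\Big\rfloor+\pi_A(t),\tag{5.2}$$

where

$$\begin{aligned}
\pi_{w^+}&=j\sigma,&\pi_{w^-}&=0,\\
\pi_{u^+}&=\eta\big(j+\min\{1,1+z\}\big),\qquad&\pi_{u^-}&=\eta j,\\
\pi_{v^+}&=\eta(j+1),&\pi_{v^-}&=\eta\big(j+\max\{0,z\}\big).
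\end{aligned}$$

Taking differences gives (a). Both terms of (5.2) are nondecreasing on $\bigcup_{j\in\mathcal J}S_j$. By (4.1), we have $0\le\pi_A\le\ell$, and the slopes on each $S_j$ are at most $\eta K\le1$.

**Step 2: Fill the gaps.** Split each gap between consecutive intervals into two halves. On the first half, let $\widetilde w^\pm$ and $\widetilde u^\pm$ move linearly to their next prescribed values, while $\widetilde v^\pm$ stay constant. On the second half, let only $\widetilde v^\pm$ move, again linearly. Extend all six functions as constants before the first interval and after the last. They are now continuous and nondecreasing.

At the right endpoint of each $S_j$ we have $\widetilde v^+-\widetilde v^-\in\ell\mathbb Z$. This persists through the first half of the following gap, and beyond the last interval. At each left endpoint we have $\widetilde u^+-\widetilde u^-\in\ell\mathbb Z$. This also holds on the second half of the preceding gap, and before the first interval. Thus (b) holds.

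**Step 3: Bound the slopes.** Let $j<j'$ be consecutive in $\mathcal J$, and put $\rho=(j'-j)/K$. Since $j'-j\ge3$, each half of the gap has length at least $\rho/6$.

Across the gap, $\pi_A$ increases by at most $(j'-j)\max\{\sigma,\eta\}\le\rho$. The first term of (5.2) changes only if $c(j')=c(j)+2$. In that case $\rho>\ell$, and it increases by at most $(2\Lambda+1)\ell\le3\Lambda\rho$. The total increase is at most $4\Lambda\rho$, so the slope is at most $24\Lambda$.

**Step 4: Bound the change.** Given $t\in[0,1]$, choose a block $c\in\{0,\dots,\ell^{-1}-1\}$ of parity $i''$ such that all of $[c\ell,(c+1)\ell]$ lies within distance $2\ell$ of $t$. This is possible because $\ell^{-1}\ge4$. Take $j\in\mathcal J$ in that block. By (5.2), $|\widetilde A(j/K)-A(c\ell)|\le\ell$. Hence

$$|\widetilde A(t)-A(t)|\le24\Lambda\cdot2\ell+\ell+\Lambda\cdot2\ell\le51\Lambda\ell.\qquad∎$$

*Proof of Proposition 4.4.* Fix $p$ and $i$. Let $n$ run over $\mu-M,\mu,\mu+M,\dots$, and write $n_+=\max\{n,0\}$. At $n=\mu-M$, start with six zero functions. At each later $n$, apply Lemma 5.1 for $(n,\mathbf a)$ to the preceding six functions.

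Let $A^{(n)}$ denote any one of the six resulting sequences. Each $A^{(n)}$ is nondecreasing and $24^{n_+}$-Lipschitz, and

$$\|A^{(n+M)}-A^{(n)}\|_\infty\le51\cdot24^{n_+}/b_{n+M}.$$

Since $M\ge4$, the ratio of two successive bounds is at most $24^M4^{1-2^M}\le\frac12$. Thus $A^{(n)}$ converges uniformly to a nondecreasing function $A$, with

$$\|A-A^{(n)}\|_\infty\le102\cdot24^{n_+}/b_{n+M}.\tag{5.3}$$

Form $\widehat\Gamma_{n,\mathbf a}$ from the differences of the functions at level $n$, and form $\Gamma_{\mu,\mathbf a}$ from the differences of their limits. Then (ii) follows from (5.3).

For (i), let $\tau=|t-t'|\in(0,1]$, and take the first $n$ in the sequence with $1/b_{n+M}<\tau$. Either $n\le0$ or $\tau\le1/b_n$. In both cases $2^{n_+}\le\log_2(2/\tau)$. By (5.3),

$$|A(t)-A(t')|\le205\cdot24^{n_+}\tau\le205\,\tau\big(\log_2(2/\tau)\big)^5\le C(\alpha)\tau^\alpha.\qquad∎$$

## 6 Conclusions

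With a fixed finite family of Lipschitz inner functions, the outer functions in Kolmogorov's formula can inherit smoothness from the target. For $0<s\le d$, the supremum of the attainable Hölder exponents is exactly $s/d$. For targets with bounded mixed derivatives, every exponent below $1$ is attainable in every dimension. The main step is to cancel the contribution of each trifling region within a single scale.

Three questions remain: whether the endpoint $s/d$ is attained, whether sufficiently smooth targets admit Lipschitz inner and outer functions simultaneously, and whether any positive exponent is possible with Kolmogorov's original $2d+1$ terms.
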